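\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\def\ud{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Real}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\begin{document}

\title{Covariance-based Clustering of Ergodic Gaussian and Linear Processes with Unknown Number of Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peng, Rao and Zhao gave asymptotically consistent algorithms for clustering wide-sense stationary ergodic processes when the number of clusters is known, and left the case of an unknown number open. We give offline and online algorithms which, without this number, almost surely recover the partition by autocovariance function. They apply to all ergodic Gaussian processes, to all linear processes whose i.i.d.\ innovations have a moment of order greater than two, and to independent sums of the two. No mixing condition or decay of the covariances is needed, and the paths may be arbitrarily dependent. The main tool is an almost sure bound on the estimation error that is computed from the maximum of the periodogram. An integral test determines exactly which bounds of this form give consistency. We also show that on the class of all wide-sense stationary ergodic processes the number of clusters cannot be learned, even in probability.

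\begin{flushleft}
\textbf{MSC (2020):} 62H30 $\cdot$ 60G10 $\cdot$ 62M10
\end{flushleft}
\end{abstract}

\section{Introduction}
Cluster analysis of stochastic processes sorts a collection of long sample paths according to the mechanisms that generated them. When the mechanisms are described by their covariances, ergodicity lets one estimate the dissimilarity between any two of them. If the number $\kappa$ of clusters is given, it is enough to compare these estimates with each other. If it is not, one must decide whether a small estimated dissimilarity is real or is a sampling error. This meets two obstacles.
\begin{description}
\item[Obstacle 1] Ergodic averages can converge arbitrarily slowly, so the size of the sampling error has to be inferred from the path itself.
\item[Obstacle 2] Strong consistency requires this inference to be right at all large sample sizes. Without a rate, the probabilities of failure need not be summable over the sample sizes.
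\end{description}

We work in discrete time. A real process $X$ with constant mean $\mu$ and autocovariance $\gamma(h)=\mathbb Cov(X_t,X_{t+h})$ not depending on $t$ is \emph{wide-sense stationary ergodic} if, almost surely,
$$
\frac1n\sum_{t=1}^nX_t\to\mu,\qquad \frac1n\sum_{t=1}^n(X_t-\mu)(X_{t+h}-\mu)\to\gamma(h)\quad(h\ge0).
$$
Its spectral measure is the symmetric measure $\sigma_X$ on $\mathbb R/2\pi\mathbb Z$ with $\gamma(h)=\int e^{\ii h\theta}\sigma_X(\mathrm d\theta)$. We overcome both obstacles on the following class.

\begin{definition}[The class $\mathcal L$]
A process $X$ belongs to $\mathcal L$ if
$$
X_t=\mu+V_t+\sum_{s\in\mathbb Z}b_{t-s}\varepsilon_s,
$$
where $V$ is a centered stationary Gaussian process whose spectral measure has no atoms, $\sum_sb_s^2<\infty$, and the $\varepsilon_s$ are i.i.d., independent of $V$, with $\E\varepsilon_0=0$, $\E\varepsilon_0^2=1$ and $\E|\varepsilon_0|^p<\infty$ for some $p>2$. Either $V$ or $b$ may vanish.
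\end{definition}

A stationary Gaussian process is ergodic if and only if its spectral measure has no atoms \citep{Maruyama}. Thus $\mathcal L$ contains every stationary ergodic Gaussian process. Its members are stationary and ergodic in both the strict and the wide sense, and their spectral measures have no atoms. They include the following.
\begin{description}
\item[Example 1] Increments of fractional Brownian motion, and stationary ARMA and fractional ARIMA processes driven by noise as above.
\item[Example 2] The linear process with $b_t=t^{-1/2}/\log t$ for $t\ge2$ and $b_t=0$ otherwise, whose covariances decay only logarithmically.
\item[Example 3] Gaussian processes with singular continuous spectrum. They are determined by their past, and their covariances need not tend to zero.
\end{description}

\begin{definition}[Ground truth]
Given paths $\mathbf x_1,\mathbf x_2,\ldots$, the ground truth $G$ is the partition of the indexes in which $i$ and $i'$ are together if and only if the processes generating $\mathbf x_i$ and $\mathbf x_{i'}$ have the same autocovariance function. Its number of classes is $\kappa\in\{1,2,\ldots,\infty\}$, and $G|_N$ is its restriction to $\{1,\ldots,N\}$.
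\end{definition}

\citet{PRZ} also separate processes that differ only in their means. The two ground truths agree when there is no such pair, for instance when all processes are centered. Our results are the following.
\begin{enumerate}
\item On $\mathcal L$, the partition $G$ is almost surely recovered from the paths alone, offline and online (Theorems \ref{thm:offline} and \ref{thm:online}). For centered Gaussian processes, $G$ is the partition by process distribution.
\item The algorithms use a gauge function $\varphi$, and they are strongly consistent on $\mathcal L$ if and only if $\int_1^\infty\varphi(u)u^{-2}\ud u<\infty$ (Theorem \ref{thm:sharp}).
\item No algorithm can do the same for all wide-sense stationary ergodic processes. Nor can one allow $p=2$, or add the means to the ground truth (Theorem \ref{thm:impossible}).
\end{enumerate}

\subsection{Preliminary Results: Known Number of Clusters or Known Rates}
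We use the framework of \citet{RyabkoA} and \citet{KRMP}. Each $\mathbf x_i$ is the initial segment, of length $n_i$, of an infinite trajectory. The joint law of the trajectories is arbitrary.

\begin{definition}[Consistency]
In the \emph{offline setting} the number $N$ of paths is fixed. An algorithm is strongly asymptotically consistent if almost surely there is $n_0$ such that it outputs $G|_N$ whenever $\min_in_i\ge n_0$. It is weakly asymptotically consistent if the probability of this output tends to $1$ as $\min_in_i\to\infty$.

In the \emph{online setting}, $N(t)$ paths are available at time $t$, where $N(t)$ is non-decreasing and each length $n_i(t)$ increases to infinity. An algorithm is strongly asymptotically consistent if, for every $N\le\sup_tN(t)$, almost surely its output restricted to $\{1,\ldots,N\}$ equals $G|_N$ for all large $t$.
\end{definition}

The main results of \citet[Theorems 2.1 and 2.2]{PRZ} state strong consistency in both settings for wide-sense stationary ergodic processes, with $\kappa$ known. Their extension to locally asymptotically self-similar processes \citep{PRZb} keeps this hypothesis.

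For unknown $\kappa$, \citet{RyabkoA} obtains weak consistency from a known bound on the $\alpha$-mixing coefficients; see also \citet{RM} and \citet{KRMP}. \citet{Khalifa} estimates $\kappa$ for mixtures of finite Markov chains under a separation condition. For Gaussian processes, \citet{TB} prove finite-sample guarantees under absolutely summable covariances, and suggest an eigengap heuristic for choosing $\kappa$. All these results rest on quantitative control of the dependence, which is unavailable on $\mathcal L$.

In the negative direction, \citet{RyabkoB} shows that one cannot decide whether two stationary ergodic binary paths have the same distribution. Theorem \ref{thm:offline} with $N=2$ shows that for centered ergodic Gaussian paths one can.

\subsection{Statistical Setting: Dissimilarity Measure and Error Radius}
With a wide-sense stationary process $X$ we associate the centered process
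$$
Y_t:=X_{t+2}-X_t .
$$
We write $g(h)=\E Y_tY_{t+h}$. The spectral measure of $Y$ is
\begin{equation}\label{filter}
\sigma(\mathrm d\theta)=4\sin^2\theta\;\sigma_X(\mathrm d\theta).
\end{equation}
The filter removes the mean and damps the frequencies $0$ and $\pi$. The damping is needed in Lemma \ref{lem:hit}. For a sequence $v$, put $\|v\|:=\sum_{h\ge0}2^{-h}|v(h)|$. We use the following variant of the dissimilarity measure of \citet{PRZ}.

\begin{definition}[Dissimilarity measure]
For processes $X^{(1)},X^{(2)}$ with filtered autocovariances $g^{(1)},g^{(2)}$, let $d(X^{(1)},X^{(2)}):=\|g^{(1)}-g^{(2)}\|$.
\end{definition}

By (\ref{filter}), $g$ determines $\sigma_X$ outside $\{0,\pi\}$. Hence, for processes whose spectral measures have no atoms, $d$ vanishes if and only if the autocovariance functions coincide.

A \emph{gauge} is an increasing bijection $\varphi$ of $[0,\infty)$. Its inverse is denoted by $\psi$. The relevant condition on it is
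\begin{equation}\label{gauge}
\int_1^\infty\frac{\varphi(u)}{u^2}\ud u<\infty .
\end{equation}
The choice $\varphi(u)=\sqrt u$ serves for all our positive results.

\begin{definition}[Empirical dissimilarity measure and error radius]
For $j\ge0$ and $m=2^j$, let
$$
\widehat g_j(h):=\mathbf 1_{\{h\le j\}}\frac1m\sum_{t=1}^mY_tY_{t+h},\qquad
A_j(\lambda):=\frac1m\sum_{t=1}^mY_te^{-\ii t\lambda},
$$
$$
M_j:=\max_{0\le l<8m}\Big|A_j\Big(\frac{2\pi l}{8m}\Big)\Big|,\qquad
r_j:=\exp\Big\{-\varphi\Big(\log^+\frac1{M_j+2^{-j}}\Big)\Big\}.
$$
For a path $\mathbf x$ of length $n\ge3$, take the largest $j$ with $2^j+j+2\le n$, and put $\widehat g(\mathbf x):=\widehat g_j$ and $r(\mathbf x):=r_j$. We call $r(\mathbf x)$ the error radius of $\mathbf x$. Finally, let $\widehat d(\mathbf x_1,\mathbf x_2):=\|\widehat g(\mathbf x_1)-\widehat g(\mathbf x_2)\|$.
\end{definition}

Let $S_j:=\sup_\lambda|A_j(\lambda)|$. Bernstein's inequality for trigonometric polynomials gives $|A_j'|\le mS_j$. Every $\lambda$ is within $\pi/(8m)$ of the grid, so
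\begin{equation}\label{grid}
M_j\le S_j\le2M_j .
\end{equation}
The assertion $S_j\to0$ in the next lemma is a form of the uniform Wiener--Wintner theorem \citep{Bourgain}.

\begin{lemma}\label{lem:basic}
If $X$ is wide-sense stationary ergodic and $\sigma_X$ has no atoms, then almost surely $\|\widehat g_j-g\|\to0$, $S_j\to0$ and $r_j\to0$.
\end{lemma}
\begin{proof}
Expanding $Y_tY_{t+h}$ into four products of centered values of $X$ shows that almost surely $n^{-1}\sum_{t\le n}Y_tY_{t+h}\to g(h)$ for every $h$. Since $|\widehat g_j(h)|\le2\widehat g_{j+1}(0)$ for all $h$, dominated convergence gives the first claim.

The measure $m|A_j(\lambda)|^2\ud\lambda/(2\pi)$ has Fourier coefficients $m^{-1}\sum_{t\le m-h}Y_tY_{t+h}$, $h\ge0$. It therefore converges weakly to $\sigma$. By Bernstein's inequality, $|A_j|\ge S_j/2$ on an arc of length $1/m$, and this arc has mass at least $S_j^2/(8\pi)$. If $S_j$ stayed away from $0$ along a subsequence, an accumulation point of these arcs would be an atom of $\sigma$. Hence $S_j\to0$, and so $r_j\to0$.
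\end{proof}

\section{Validity of the Error Radius}\label{sec:radius}
In this section we prove that $r_j$ eventually dominates $\|\widehat g_j-g\|$. We compare both quantities with the concentration of the spectral measure. Obstacle 2 is handled by summing over levels of concentration instead of sample sizes.

Fix $X\in\mathcal L$. We may assume that $2<p\le3$. If $\sigma=0$, then $Y=0$ and the error vanishes, so we also assume $\sigma\ne0$. Constants $C$ may depend on the law of $X$, but on no other parameter. With $c_t=b_{t+2}-b_t$ we have
$$
Y_t=V_{t+2}-V_t+\sum_sc_{t-s}\varepsilon_s .
$$
A tilde marks the quantity obtained when the $\varepsilon_s$ are replaced by independent standard normal variables. Thus $\widetilde Y$ is Gaussian with spectral measure $\sigma$. Define
$$
a_j:=\sup_\lambda\sigma\big([\lambda-2^{-j},\lambda+2^{-j}]\big),\qquad
E_k:=\{j\ge0:\ e^{-k-1}<a_j\le e^{-k}\}.
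$$
Since $\sigma$ has no atoms, $a_j$ decreases to $0$. Covering the circle by arcs gives $2^{-j}\le Ca_j$. Each $j$ lies in exactly one $E_k$, and $k\to\infty$ as $j\to\infty$. The sets $E_k$ are finite, but we have no bound on their sizes.

The kernel $D_j(x):=2^{-j}\sum_{t=1}^{2^j}e^{\ii tx}$ satisfies, for $|x|\le\pi$,
\begin{equation}\label{kernel}
|D_j(x)-1|\le2^j|x|,\qquad |D_j(x)|\le\min\Big\{1,\frac{\pi}{2^j|x|}\Big\}.
\end{equation}
Also $|D_j(x)|\ge\cos1>1/2$ for $|x|\le2^{-j}$.

\subsection{Upper Bound for the Error}
\begin{lemma}\label{lem:error}
Let $\beta:=(1-2/p)/3$. Almost surely, for all large $k$ and all $j\in E_k$, we have $\|\widehat g_j-g\|\le e^{-\beta k}$.
\end{lemma}
\begin{proof}
For $m=2^j$ and any $h\ge0$, put $\Delta_j(h):=m^{-1}\sum_{t=1}^mY_tY_{t+h}-g(h)$. We first show that
\begin{equation}\label{L1}
\sup_h\E|\Delta_j(h)|\le Ca_j^{3\beta}.
\end{equation}
Fix $j,h$ and write $\Delta=\Delta_j(h)$. By the formula for Gaussian fourth moments,
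\begin{align*}
\E\widetilde\Delta^2&=\frac1{m^2}\sum_{t,t'=1}^m\big(g(t-t')^2+g(t-t'+h)g(t-t'-h)\big)\\
&\le2\iint|D_j(\theta-\theta')|^2\sigma(\mathrm d\theta)\sigma(\mathrm d\theta')\le Ca_j .
\end{align*}
The last step follows from (\ref{kernel}), after cutting the range of $\theta$ into arcs of length at most $2^{-j}$.

Let $q_s:=m^{-1}\sum_{t=1}^mc_{t-s}c_{t+h-s}$ and $T:=\sum_sq_s(\varepsilon_s^2-1)$. Suppose first that $c$ has finite support. Then
$$
\Delta-T=Q(V)+\sum_s\ell_s(V)\varepsilon_s+\sum_{s<s'}q_{s,s'}\varepsilon_s\varepsilon_{s'},
$$
where $Q$ is a centered quadratic polynomial, the $\ell_s$ are linear forms and the $q_{s,s'}$ are constants. These terms are orthogonal, and their second moments do not depend on the law of $\varepsilon_0$. In the Gaussian case they are also orthogonal to $\widetilde T$. Hence $\E(\Delta-T)^2\le\E\widetilde\Delta^2$. Truncation of $c$ and Fatou's lemma extend this inequality to all $c\in\ell^2$.

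By the Cauchy--Schwarz inequality, $\sum_s|q_s|\le C$ and $\sup_s|q_s|\le C/m$. The inequality of \citet{vBE} states that $\E|\sum\xi_s|^v\le2\sum\E|\xi_s|^v$ for independent centered $\xi_s$ and $1\le v\le2$. With $v=p/2$ it gives $\E|T|^{p/2}\le Cm^{1-p/2}$, so $\E|T|\le Cm^{-3\beta}\le Ca_j^{3\beta}$. As $3\beta<1/2$, this proves (\ref{L1}).

Now let $E_k\neq\emptyset$ and $j_0=\min E_k$. Cut time into consecutive blocks of length $2^{j_0}$. Let $\xi_l$ be the value of $\|\Delta_{j_0}\|$ when $t$ runs over the $l$th block instead of the first. The sequence $(\xi_l)$ is strictly stationary. For $j\ge j_0$, the norm $\|\Delta_j\|$ is at most the average of its first $2^{j-j_0}$ terms. The maximal ergodic inequality and (\ref{L1}) yield
$$
\PP\Big(\max_{j\in E_k}\|\Delta_j\|>e^{-2\beta k}\Big)\le e^{2\beta k}\,\E\xi_1\le Ce^{-\beta k}.
$$
Finally, $\|\widehat g_j-g\|\le\|\Delta_j\|+2^{-j}g(0)$, and $2^{-j}\le Ce^{-k}$ on $E_k$. The Borel--Cantelli lemma completes the proof.
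\end{proof}

\subsection{Lower Bound for the Periodogram}
The next lemma is the main step. It says that a concentration of spectral mass is unlikely to be hidden from the periodogram at any scale in $E_k$, however many scales there are. The proof approximates a Fourier average by the random spectral measure of a shrinking arc, as \citet{Gaposhkin} did for ergodic averages. It then uses the replacement method of \citet{Lindeberg}.

Let $W$ be a complex Brownian motion with $W(0)=0$ and $\E|W(\tau)|^2=\tau$. We need the classical estimate
\begin{equation}\label{BM}
\PP\Big(\min_{1\le\tau\le e}|W(\tau)|\le u\Big)\le\frac{C}{\log(1/u)},\qquad0<u<1 .
\end{equation}
To see it, note that the expected time spent in the disc $\{|z|\le u\}$ during $[1,e+1]$ is at most $eu^2$. Starting from any point of the disc, the expected time spent there during the next unit of time is at least $\int_{u^2}^1(u^2/\tau)e^{-4u^2/\tau}\ud\tau\ge2e^{-4}u^2\log(1/u)$. The strong Markov property gives (\ref{BM}).

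\begin{lemma}\label{lem:hit}
There are constants $C,K$ such that, for all $k\ge K$ and $L\ge Kk$,
$$
\PP\big(M_j+2^{-j}\le e^{-L}\ \mbox{for some }j\in E_k\big)\le C/L .
$$
\end{lemma}
\begin{proof}
Put $\eta:=\exp\{-L(p-2)/(4p)\}$. Choose $K$ so large that $k\ge K$ and $L\ge Kk$ imply
\begin{equation}\label{choice}
16\gamma(0)e^{-2L}<e^{-k-1},\qquad 2e^{-L}\le\eta/2,\qquad 2e^{(k+1)/2}\le\eta^{-1/32}.
\end{equation}
Only the scales in $J:=\{j\in E_k:2^{-j}\le e^{-L}\}$ matter, and we may assume $J\ne\emptyset$.

\medskip\noindent\textbf{Step 1: one frequency for all scales.}
Write $I_j=[\lambda-2^{-j},\lambda+2^{-j}]$. By the symmetry of $\sigma$, we can choose $\lambda\in[0,\pi]$ with $\sigma(I_{\max J})>e^{-k-1}$. The arcs are nested, so
$$
\tau_j:=\sigma(I_j)\in(e^{-k-1},e^{-k}]\quad\mbox{for all }j\in J.
$$
If such an $I_j$ contained $0$ or $\pi$, then (\ref{filter}) would give $\tau_j\le16\gamma(0)4^{-j}\le16\gamma(0)e^{-2L}$, contrary to (\ref{choice}). Hence $I_j\subset(0,\pi)$ for all $j\in J$. From now on $A_j$ stands for $A_j(\lambda)$.

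\medskip\noindent\textbf{Step 2: the Gaussian case.}
We claim that
\begin{equation}\label{gauss}
\PP\Big(\min_{j\in J}|\widetilde A_j|\le\eta\Big)\le C/L .
\end{equation}
Write $\widetilde Y_t=\int e^{\ii t\theta}Z(\mathrm d\theta)$. The Gaussian random measure $Z$ satisfies
$$
\E Z(B)\overline{Z(B')}=\sigma(B\cap B'),\qquad \E Z(B)Z(B')=\sigma(B\cap(-B')).
$$
The second quantity vanishes for $B,B'\subset(0,\pi)$. By Step 1, the vector $(Z(I_j))_{j\in J}$ therefore has the law of $(W(\tau_j))_{j\in J}$.

We have $\widetilde A_j=\int D_j(\theta-\lambda)Z(\mathrm d\theta)$. Put $R_j:=\widetilde A_j-Z(I_j)$ and $\rho_j^2:=\E|R_j|^2$. By (\ref{kernel}), summing two geometric series,
$$
\sum_{j\ge0}\big|D_j(x)-\mathbf 1_{\{|x|\le2^{-j}\}}\big|^2\le\tfrac43(1+\pi^2),\qquad|x|\le\pi .
$$
Integration against $\sigma$ gives $\sum_j\rho_j^2\le C$. Split $J$ into $J_1:=\{j\in J:\rho_j>\eta^{1/4}\}$ and $J_2:=J\setminus J_1$.

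The set $J_1$ has at most $C\eta^{-1/2}$ elements. For $j\in J$ we have $\E|\widetilde A_j|^2\ge\tau_j/4$, so the real or the imaginary part of $\widetilde A_j$ is a normal variable of variance at least $e^{-k-1}/8$. A union bound and (\ref{choice}) give
$$
\PP\Big(\min_{j\in J_1}|\widetilde A_j|\le\eta\Big)\le C\eta^{-1/2}\,\eta\,e^{k/2}\le C\eta^{1/4}.
$$
For $j\in J_2$ we have $\E|R_j|^4\le3\rho_j^4\le3\eta^{1/2}\rho_j^2$. By Markov's inequality,
$$
\PP\Big(\max_{j\in J_2}|R_j|>\eta^{1/16}\Big)\le3\eta^{1/4}\sum_j\rho_j^2\le C\eta^{1/4}.
$$
Outside these two events, $\min_{J}|\widetilde A_j|\le\eta$ forces $|Z(I_j)|\le2\eta^{1/16}$ for some $j\in J$. By Brownian scaling, (\ref{choice}) and (\ref{BM}), the probability of this is at most
$$
\PP\Big(\min_{1\le\tau\le e}|W(\tau)|\le\eta^{1/32}\Big)\le C/L .
$$
Since $\eta^{1/4}\le C/L$, we obtain (\ref{gauss}).

\medskip\noindent\textbf{Step 3: general innovations.}
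The coefficient of $\varepsilon_s$ in $A_j$ is $w_{j,s}:=2^{-j}\sum_{t=1}^{2^j}c_{t-s}e^{-\ii t\lambda}$. As a sequence in $s$, it has $\ell^2$ norm at most $\|c\|_{\ell^2}$ and $\ell^\infty$ norm at most $2^{-j/2}\|c\|_{\ell^2}$. Its $\ell^p$ norm is thus at most $C2^{-j(p-2)/(2p)}$. For $v_s:=\sum_{j\in J}|w_{j,s}|$, Minkowski's inequality and the definition of $J$ give
\begin{equation}\label{influence}
\sum_sv_s^p\le Ce^{-L(p-2)/2}.
\end{equation}
Fix a smooth $\chi:\mathbb C\to[0,1]$ equal to $0$ on $\{|z|\le1/2\}$ and to $1$ on $\{|z|\ge1\}$. Put
$$
F(z):=1-\prod_{j\in J}\chi(z_j/\eta),\qquad z\in\mathbb C^J .
$$
For fixed $z$ and $s$, consider $f(x):=F\big((z_j+xw_{j,s})_{j\in J}\big)$, $x\in\mathbb R$. Leibniz's rule gives $|f^{(l)}|\le C(v_s/\eta)^l$ for $l=2,3$, where $C$ does not depend on the size of $J$. With $y=v_s|x|/\eta$, it follows that
$$
\big|f(x)-f(0)-f'(0)x-\tfrac12f''(0)x^2\big|\le C\min\{y^2,y^3\}\le Cy^p .
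$$
Replace the $\varepsilon_s$, $|s|\le n$, by standard normal variables one at a time, conditioning at each step on all the other variables. The first two moments match, so step $s$ changes the expectation of $F$ by at most $C(v_s/\eta)^p$. As $n\to\infty$, the resulting vector converges in $L^2$ to $(\widetilde A_j)_{j\in J}$. By (\ref{influence}),
\begin{equation}\label{swap}
\big|\E F\big((A_j)_{j\in J}\big)-\E F\big((\widetilde A_j)_{j\in J}\big)\big|\le C\eta^{-p}e^{-L(p-2)/2}=Ce^{-L(p-2)/4}.
\end{equation}
On the event in the lemma, (\ref{grid}) and (\ref{choice}) give $|A_j|\le\eta/2$ for some $j\in J$, so $F((A_j)_{j\in J})=1$. On the other hand, $0\le F(z)\le\mathbf 1_{\{\min_j|z_j|\le\eta\}}$. The lemma now follows from (\ref{gauss}) and (\ref{swap}).
\end{proof}

\begin{theorem}[Observable error bound]\label{thm:radius}
Let $\varphi$ satisfy (\ref{gauge}). For every $X\in\mathcal L$, almost surely $r_j\to0$ and
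$$
\|\widehat g_j-g\|\le r_j\quad\mbox{for all large }j.
$$
\end{theorem}
\begin{proof}
Lemma \ref{lem:basic} gives $r_j\to0$. For any gauge and any $\beta>0$, Tonelli's theorem gives
\begin{equation}\label{tonelli}
\sum_{k\ge1}\frac1{\max\{1,\psi(\beta k)\}}=\int_1^\infty\frac{\lfloor\varphi(u)/\beta\rfloor}{u^2}\ud u .
\end{equation}
Take $\beta$ from Lemma \ref{lem:error} and put $L_k:=\psi(\beta k)$. Then $\sum_k1/L_k<\infty$. Since $L_k$ increases, this also implies $L_k/k\to\infty$. So Lemma \ref{lem:hit} applies with $L=L_k$ for large $k$. By the Borel--Cantelli lemma, almost surely $M_j+2^{-j}>e^{-L_k}$ for all large $k$ and all $j\in E_k$. For these $j$ we have $r_j\ge e^{-\varphi(L_k)}=e^{-\beta k}$, and Lemma \ref{lem:error} finishes the proof.
\end{proof}

\section{Asymptotically Consistent Clustering Algorithms with Unknown $\kappa$}
\subsection{Offline and Online Algorithms}
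Call two paths \emph{compatible} if $\widehat d(\mathbf x,\mathbf x')\le r(\mathbf x)+r(\mathbf x')$. A path with fewer than three observations is declared compatible with no other. Algorithm \ref{algo} is the leader algorithm \citep{Hartigan} for this relation.

\medskip
\begin{algorithm}[H]
\caption{Offline clustering, with unknown $\kappa$}\label{algo}
\LinesNumbered
\KwIn{paths $\mathbf x_1,\ldots,\mathbf x_N$.}
Compute $\widehat g(\mathbf x_i)$ and $r(\mathbf x_i)$ for each $i$, and set $\widehat\kappa\leftarrow0$\;
\For{$i=1,\ldots,N$}{
\eIf{$\mathbf x_i$ is compatible with $\mathbf x_{\min C_k}$ for some $k\le\widehat\kappa$}{
add $i$ to $C_k$ for the smallest such $k$\;}{
$\widehat\kappa\leftarrow\widehat\kappa+1$ and $C_{\widehat\kappa}\leftarrow\{i\}$\;}}
\KwOut{$\widehat\kappa$ and the clusters $C_1,\ldots,C_{\widehat\kappa}$.}
\end{algorithm}
\medskip

The \emph{online algorithm} runs Algorithm \ref{algo} at each time on the available paths, listed in order of arrival. The farthest-point methods of \citet{KRMP} and \citet{PRZ} need a weighted combination of clusterings at this stage, because a short new path can disturb the old clusters. Here a later path never affects the assignment of an earlier one.

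\subsection{Consistency and Computational Complexity}
\begin{theorem}\label{thm:offline}
Let $\varphi$ satisfy (\ref{gauge}). Suppose that each of $\mathbf x_1,\ldots,\mathbf x_N$ is sampled from a process in $\mathcal L$, with arbitrary dependence between the paths. Then Algorithm \ref{algo} is strongly asymptotically consistent in the offline sense. In particular, almost surely $\widehat\kappa$ equals the number of classes of $G|_N$ once the paths are long enough.
\end{theorem}
\begin{proof}
Let $X^{(i)}$ generate $\mathbf x_i$. Almost surely the conclusion of Theorem \ref{thm:radius} holds for all $N$ trajectories. On this event, for $\min_in_i$ large and all $i,i'$,
$$
\big|\widehat d(\mathbf x_i,\mathbf x_{i'})-d(X^{(i)},X^{(i')})\big|\le r(\mathbf x_i)+r(\mathbf x_{i'}),
$$
and the right-hand side tends to $0$. If $i$ and $i'$ are in the same class, then $d(X^{(i)},X^{(i')})=0$ and the paths are compatible. Otherwise $d(X^{(i)},X^{(i')})>0$, and the paths are incompatible as soon as the sum of their radii is less than half of this number. Hence compatibility eventually coincides with the equivalence relation of $G|_N$. By induction on $i$, the algorithm then holds the partition $G|_i$ after its $i$th iteration.
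\end{proof}

\begin{theorem}\label{thm:online}
Let $\varphi$ satisfy (\ref{gauge}). Suppose that each $\mathbf x_i$, $i\ge1$, is sampled from a process in $\mathcal L$, with arbitrary dependence between the paths. Then the online algorithm is strongly asymptotically consistent, whether $\kappa$ is finite or infinite.
\end{theorem}
\begin{proof}
Fix $N$. The output at time $t$, restricted to $\{1,\ldots,N\}$, is the output of Algorithm \ref{algo} on the first $N$ paths. Their lengths tend to infinity, so Theorem \ref{thm:offline} applies.
\end{proof}

For a path of length $n$, the pair $(\widehat g,r)$ requires $\mathcal O(\log n)$ lagged sums and one fast Fourier transform, hence $\mathcal O(n\log n)$ operations. The loop makes at most $N\widehat\kappa$ comparisons. For paths of length at most $n$, the offline cost is therefore $\mathcal O(Nn\log n+N\widehat\kappa\log n)$. Online, the pair is recomputed only when $j$ increases, so its total cost per path is still $\mathcal O(n\log n)$.

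\begin{remark}
Both theorems also allow paths from outside $\mathcal L$, not necessarily strictly stationary. It suffices that they satisfy the hypotheses of Lemma \ref{lem:basic} and that $\E\|\widehat g_j-g\|=\mathcal O(2^{-\delta j})$ for some unknown $\delta>0$. Indeed, by the Borel--Cantelli lemma the error is eventually at most $2^{-\delta j/2}$. Also $r_j\ge e^{-\varphi(j\log2)}$, and (\ref{gauge}) implies $\varphi(u)=o(u)$. So the conclusion of Theorem \ref{thm:radius} holds for these paths.
\end{remark}

\subsection{Sharpness of the Gauge Condition}
A larger gauge gives smaller radii and detects smaller differences. Condition (\ref{gauge}) is the exact limit. In particular, no positive power of $M_j+2^{-j}$ can serve as the radius.

We use the integral test of \citet{Spitzer}, in its form at time zero. If $u:(0,1)\to(0,1/2)$ is non-decreasing and $\int_0^{1/2}\mathrm d\tau/(\tau|\log u(\tau)|)=\infty$, then almost surely $|W(\tau)|\le\sqrt\tau\,u(\tau)$ for arbitrarily small $\tau>0$.

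\begin{theorem}\label{thm:sharp}
Algorithm \ref{algo} is strongly asymptotically consistent on $\mathcal L$ if and only if (\ref{gauge}) holds. The same is true of the online algorithm. If (\ref{gauge}) fails, consistency fails for two independent copies of a centered Gaussian process with a spectral density.
\end{theorem}
\begin{proof}
Sufficiency has been proved. Suppose that (\ref{gauge}) fails, and put $u(\tau):=\frac1{10}\exp\{-\psi(2\log(1/\tau))\}$. By (\ref{tonelli}) and monotonicity, the integral in Spitzer's test diverges. By continuity of $W$ and $u$, every interval $(0,\delta)$ then contains a finite set which, with probability as close to $1$ as we wish, has a point $\tau$ with $|W(\tau)|<2\sqrt\tau\,u(\tau)$. Joining such sets, we get a deterministic sequence $1/2=\tau_0>\tau_1>\cdots\to0$ such that almost surely
\begin{equation}\label{often}
|W(\tau_l)|<2\sqrt{\tau_l}\,u(\tau_l)\quad\mbox{for infinitely many }l.
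\end{equation}

Let $U^{(l)}$, $l\ge1$, be independent stationary circular complex Gaussian sequences with autocovariances $(\tau_{l-1}-\tau_l)\varrho_l^{|h|}$, where $\varrho_l\in(0,1]$. Define
$$
X_t:=\Real\Big(\ii^t\sum_{l\ge1}U_t^{(l)}\Big),\qquad W_l:=\sum_{q>l}U_0^{(q)}.
$$
The process $X$ is centered, stationary and Gaussian. It has a spectral density if all $\varrho_l<1$. For any choice of the $\varrho_l$, the sequence $(W_l)$ has the law of $(W(\tau_l))$.

We choose $\varrho_l<1$ and $j_1<j_2<\cdots$ so that the event
\begin{equation}\label{event}
M_{j_l}+2^{-j_l}<2|W_l|+u(\tau_l),\qquad g(0)-\widehat g_{j_l}(0)>\tau_l-2|W_l|^2
\end{equation}
has probability greater than $1-2^{-l}$. Start with $\varrho_1=1/2$. Given $\varrho_1,\ldots,\varrho_l<1$, set provisionally $\varrho_q=1$ for all $q>l$. Then $Y_t=Y_t'-2\Real(\ii^tW_l)$, where $Y'$ comes from the first $l$ components and obeys Lemma \ref{lem:basic}. Hence almost surely
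$$
\limsup_{j\to\infty}M_j\le2|W_l|,\qquad g(0)-\widehat g_j(0)\to2\tau_l-2|W_l|^2 .
$$
Here the cross term in $\widehat g_j(0)$ vanishes in the limit because the Fourier averages of $Y'$ do. So a large $j_l$ gives (\ref{event}) the required probability.

The event (\ref{event}) is defined by strict inequalities between continuous functions of $g(0)$, $W_l$ and finitely many $X_t$. The joint law of these converges to the provisional one as $\inf_{q>l}\varrho_q\to1$. Thus there is $\varrho_l^*\in(0,1)$ such that the probability stays above $1-2^{-l}$ whenever $\varrho_q\ge\varrho_l^*$ for all $q>l$. Put $\varrho_{l+1}:=\max_{q\le l}\varrho_q^*$ and continue.

For the resulting process, almost surely (\ref{event}) holds for all large $l$. By (\ref{often}), infinitely many $l$ then satisfy $M_{j_l}+2^{-j_l}<5u(\tau_l)$ and $2|W_l|^2<0.08\,\tau_l$. For these $l$,
$$
r_{j_l}\le\tau_l^2\le\tau_l/2,\qquad\|\widehat g_{j_l}-g\|>0.9\,\tau_l .
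$$
Take a path $\mathbf x_1$ of $X$ of length $2^{j_l}+j_l+2$, and a path $\mathbf x_2$ of an independent copy. By Lemma \ref{lem:basic}, we can give $\mathbf x_2$ a deterministic length, increasing in $l$, such that $\|\widehat g(\mathbf x_2)-g\|+r(\mathbf x_2)<0.4\,\tau_l$ with probability at least $1-2^{-l}$. Almost surely the two paths are incompatible, and hence wrongly separated, for infinitely many $l$. Taking $l$ as the time gives the online statement.
\end{proof}

\section{Classes on Which $\kappa$ Cannot Be Learned}
In this section the ground truth is that of \citet{PRZ}: two paths belong together when both their means and their autocovariances agree. For centered processes this is $G$. The proof follows the diagonal scheme of \citet{RyabkoB}. Part (c) uses rare large values, as in the first-moment obstruction to testing of \citet{DP}.

\begin{theorem}\label{thm:impossible}
Let two independent paths of the same length be observed, with $\kappa\in\{1,2\}$ unknown. No algorithm, randomized or not, is weakly asymptotically consistent on any one of the following classes:
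\begin{enumerate}
\item[(a)] stationary Gaussian processes with a spectral density and arbitrary mean;
\item[(b)] centered, strictly stationary ergodic white noises with values in $\{-1,0,1\}$;
\item[(c)] centered i.i.d.\ sequences with finite variance.
\end{enumerate}
In particular, none is consistent on all wide-sense stationary ergodic processes.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. Let $f_n\in[0,1]$ be its probability of returning two clusters, given two paths of length $n$.

(a) Let $V^{(0)}$ be standard Gaussian white noise. Let $V^{(l)}$, $l\ge1$, be centered Gaussian with autocovariance $\varrho_l^{|h|}$, all these processes being independent. We construct $X^{[k]}:=V^{(0)}+\sum_{l=1}^ks_lV^{(l)}$ and $1=n_0<n_1<\cdots$ by induction. Let $P_k$ be the law of two independent copies of $X^{[k]}$. We use the fact that a non-degenerate finite-dimensional Gaussian law depends continuously on its covariance matrix in total variation.

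Given $X^{[k-1]}$ and $n_{k-1}$, choose $s_k\in(0,2^{-k})$ so small that, for every $\varrho_k\in[0,1]$, the restrictions of $P_k$ and $P_{k-1}$ to the first $n_{k-1}$ times differ by at most $2^{-k}$ in total variation. If $\varrho_k=1$, then $P_k$ describes two copies of $X^{[k-1]}$ shifted by independent normal constants. Conditionally on these constants, the paths have the same autocovariance and almost surely different means. Consistency and dominated convergence give $\E_{P_k}f_n\to1$. Choose $n_k>n_{k-1}$ with $\E_{P_k}f_{n_k}>1-2^{-k}$, and then $\varrho_k<1$ for which this remains true.

The $L^2$ limit of the $X^{[k]}$ is centered, stationary and Gaussian, and has a spectral density. For two independent copies of it,
$$
\E f_{n_k}\ge1-2^{-k}-\sum_{l>k}2^{-l}\to1,
$$
although there is one cluster. This is a contradiction. Note that we only used consistency for pairs sharing the same non-zero autocovariance function.

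(b) For $X$ in class (a) with $\gamma(0)>0$, put $X_t':=\zeta_t\mathbf 1_{\{X_t>0\}}$, where the $\zeta_t$ are independent fair signs, independent of $X$. Then $X'$ is in class (b). Its variance $\PP(X_0>0)$ is strictly increasing in the mean of $X$ when the autocovariance of $X$ is fixed. Apply this transformation independently to both paths. An algorithm for (b) then yields a randomized algorithm that is consistent for all the pairs used in (a), which is impossible.

(c) Let the first path be i.i.d.\ standard normal. Let $\xi_l$, $l\ge1$, be independent, equal to $\pm(2^{-l}/q_l)^{1/2}$ with probability $q_l/2$ each, and to $0$ otherwise. Start with $q_1=1$ and $n_0=1$. The sum $\xi_1+\cdots+\xi_k$ has variance $1-2^{-k}\neq1$. If the second path is i.i.d.\ with the law of this sum, there is thus $n_k>n_{k-1}$ with $\E f_{n_k}>1-2^{-k}$. Put $q_{k+1}:=2^{-k-1}/n_k$ and continue.

The full series $\sum_l\xi_l$ has mean $0$ and variance $1$. In $n_k$ independent draws, it differs at least once from its $k$th partial sum with probability at most $n_k\sum_{l>k}q_l\le2^{-k}$. With this law for the second path there is one cluster, yet $\E f_{n_k}\to1$.
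\end{proof}

\section{Conclusion and Future Perspectives}
The question left open by \citet{PRZ} has a two-part answer.
\begin{enumerate}
\item For all wide-sense stationary ergodic processes, knowledge of $\kappa$ cannot be dropped.
\item For clustering by autocovariance on $\mathcal L$, it can be dropped with no rate assumption in its place. Strong consistency holds offline and online, at a cost nearly linear in the length of the paths.
\end{enumerate}
These results are asymptotic, and we have not studied the algorithms numerically. The finite-sample choice of the gauge and of the scale of the data remains to be investigated. We also do not claim that $\mathcal L$ is maximal. Theorem \ref{thm:impossible}(b) rules out innovations that are merely uncorrelated, and it would be interesting to find the weakest condition on the innovations under which Theorem \ref{thm:radius} survives.

\end{document}
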